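# Closed-Ball Covering and Attainment of the Robinson Estimate for Generalized Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi\colon X\rightrightarrows Z$ be a closed-graph multifunction between Asplund spaces. Suppose that its Fréchet coderivative is bounded below by $\sigma$ over the open balls of radii $r$ and $\sigma r$ around a point $(\bar x,\bar z)$ of the graph. It is known that $\Phi(B_r(\bar x))$ then contains the open ball of radius $\sigma r$ around $\bar z$. We prove that it contains the closed ball if the normal coderivative obeys the same bound at the single point $(\bar x,\bar z)$ and $X$ is reflexive and compactly locally uniformly rotund. This condition on $X$ is necessary, even for real Lipschitzian functions that satisfy the normal coderivative bound everywhere. The same condition characterizes the spaces in which the coderivative and inner semicompactness hypotheses of Huy and Yao always produce a solution within the distance given by Robinson's estimate.

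*Key words and phrases*: Generalized inequality system, Robinson metric regularity, normal coderivative, covering, compact local uniform rotundity.

## 1. Introduction

We consider the parametric generalized inequality system

$$0\in F(x,y), \tag{1.1}$$

where $F\colon X\times Y\rightrightarrows Z$ is a multifunction between Banach spaces, and its solution map $G(y)=\{x\in X: 0\in F(x,y)\}$. The basic stability property of (1.1), going back to Robinson [15], is the local estimate

$$\operatorname{dist}(x,G(y))\le \sigma^{-1}\operatorname{dist}(0,F(x,y)). \tag{1.2}$$

Coderivative conditions for (1.2) were given by Ledyaev and Zhu [8], Ngai and Théra [12], and Lee, Tam and Yen [9]. Huy and Yao [6, Proposition 3.6] obtained (1.2) in Asplund spaces from a lower bound $\sigma$ on the normal coderivative and an inner semicompactness assumption. Later work [2, 13] shows that Fréchet coderivatives suffice for such estimates and that no compactness is needed. For the related covering theory, see [7] and [11, Chapter 4].

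These criteria control an infimum, so the balls they are known to cover at the rate $\sigma$ are open. The distinction matters in [6, Corollary 3.9]. For $F$ partially pseudo-Lipschitzian in $y$ with rank $\ell$, that corollary passes from (1.2) to the local inclusion

$$G(y')\cap U\subset G(y)+\frac{\ell}{\sigma}\|y'-y\|B_X\qquad (y,y'\in V), \tag{1.3}$$

where $B_X$ is the closed unit ball. The passage is valid for any larger rank. For the rank $\ell/\sigma$ it raises the following question.

*Does the coderivative bound produce an actual solution within the distance on the right of (1.2)?*

The answer is yes by compactness if $X$ is finite-dimensional, or if $X$ is reflexive and $G(y)$ is weakly closed. In general, however, $G(y)$ is only norm closed and need not have nearest points, even in a Hilbert space. We know of no earlier answer in this case.

We show that the answer is affirmative for all systems satisfying the hypotheses of [6, Proposition 3.6] if and only if $X$ is reflexive and compactly locally uniformly rotund. The same condition is necessary and sufficient for [6, Corollary 3.9] to hold as stated. Hilbert spaces and the spaces $L^p$, $1<p<\infty$, qualify, whereas $\mathbb R\times\ell_2$ with the sum norm does not.

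The positive results follow from a covering theorem for closed balls, whose only extra assumption on the multifunction is pointbased. In every infinite-dimensional Asplund space that theorem fails under the Fréchet bound alone. Thus the normal coderivative, although unnecessary for (1.2), is what yields attainment.

The closest use of this geometry that we know is due to Fitzpatrick [4] and Li and Ni [10]. They obtained nearest points when a distance function has a one-sided directional derivative equal to $\pm1$, and Step 3 in the proof of Theorem 3.3 adapts their idea. In our setting no such direction is given, and it has to be extracted from the coderivative.

Section 2 collects the notation and the tools. Section 3 contains the results and their proofs.

## 2. Preliminaries

All spaces are real. Throughout, $X$ and $Z$ are Asplund spaces and $Y$ is a Banach space. Products carry the sum norm. We write $S_X$ for the unit sphere and $B_r(x)$ for the closed ball with center $x$ and radius $r$. The dual ball of an Asplund space is weak* sequentially compact. The facts from variational analysis recalled here can be found in [11].

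For a subset $\Omega$ of an Asplund space and $w\in\Omega$, the *Fréchet normal cone* is

$$\widehat N(w;\Omega)=\Big\{w^*:\ \limsup_{\Omega\ni w'\to w}\frac{\langle w^*,w'-w\rangle}{\|w'-w\|}\le0\Big\}.$$

If $\Omega$ is closed around $w$, the *Mordukhovich normal cone* $N(w;\Omega)$ consists of the weak* limits of sequences $w_k^*\in\widehat N(w_k;\Omega)$ with $\Omega\ni w_k\to w$. The *normal coderivative* of $\Phi\colon X\rightrightarrows Z$ is

$$D^*\Phi(x,z)(z^*)=\{x^*:\ (x^*,-z^*)\in N((x,z);\operatorname{gph}\Phi)\}.$$

The *Fréchet coderivative* $\widehat D^*\Phi$ is defined in the same way from $\widehat N$. With $\inf\emptyset=\infty$, put

$$\alpha_\Phi(x,z)=\inf\{\|x^*\|:\ x^*\in D^*\Phi(x,z)(z^*),\ \|z^*\|=1\},$$

and define $\widehat\alpha_\Phi(x,z)$ likewise from $\widehat D^*\Phi$. Then $\alpha_\Phi\le\widehat\alpha_\Phi$. We omit $z$ when $\Phi$ is single-valued.

The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of those $x^*$ for which $x$ locally minimizes $\varphi-x^*+\varepsilon\|\cdot-x\|$ for every $\varepsilon>0$. If $(x^*,-\nu)\in\widehat N((x,\lambda);\operatorname{epi}\varphi)$ and $\nu\ne0$, then

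$$\nu>0,\qquad \lambda=\varphi(x),\qquad x^*/\nu\in\widehat\partial\varphi(x). \tag{2.1}$$

For a Lipschitzian $f\colon X\to\mathbb R$, the *limiting subdifferential* $\partial f(x)$ consists of the weak* limits of sequences $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to x$. Moreover,

$$\widehat D^*f(x)(\pm1)=\widehat\partial(\pm f)(x),\qquad D^*f(x)(\pm1)=\partial(\pm f)(x). \tag{2.2}$$

As in [6], $F_y=F(\cdot,y)$, and $\mathcal M(0,A)$ is the set of points of least norm in $\operatorname{cl}A$. A multifunction $M$ is *inner semicompact* at $x$ if, whenever $x_k\to x$, some sequence $z_k\in M(x_k)$ has a norm convergent subsequence.

We use the Ekeland principle and the fuzzy sum rule in the following forms.

**Theorem 2.1** (see [11, Theorem 2.26]). *Let $\varphi$ be continuous and bounded below on a complete metric space $(\Omega,d)$, and let $w\in\Omega$. Then some $\hat w\in\Omega$ satisfies $\varphi(\hat w)+d(\hat w,w)\le\varphi(w)$ and minimizes $\varphi+d(\cdot,\hat w)$ on $\Omega$.*

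**Theorem 2.2** (see [11, Theorem 2.33]). *Let $\psi$ be a continuous convex function on an Asplund space. Let $\hat w$ be a local minimizer of $\psi$ on a set $\Omega$ that is closed around $\hat w$. For every $\eta>0$ there are $w'\in B_\eta(\hat w)$, $w''\in\Omega\cap B_\eta(\hat w)$ and $w^*\in\partial\psi(w')$ with $\operatorname{dist}(-w^*,\widehat N(w'';\Omega))<\eta$.*

**Definition 2.3** (see [10, 14]). The space $X$ is *compactly locally uniformly rotund* (CLUR) if, whenever $u,u_n\in S_X$ and $\|u+u_n\|\to2$, the sequence $(u_n)$ has a norm convergent subsequence.

By normalization, $u_n\in S_X$ can be replaced here by $\|u_n\|\to1$. Finite-dimensional spaces and locally uniformly convex spaces are CLUR.

Finally, we need four classical facts about Banach spaces [3].

- (James) A nonreflexive space has a norm-one functional that does not attain its norm.
- (Bessaga–Pełczyński) A weakly null sequence bounded away from zero has a basic subsequence.
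- (Bishop–Phelps–Bollobás) If $\|u_n\|=1$, $\|u_n^*\|\le1$ and $\langle u_n^*,u_n\rangle\to1$, then perturbations tending to zero in norm achieve $\|u_n\|=\|u_n^*\|=\langle u_n^*,u_n\rangle=1$.
- (Troyanski) A reflexive space has an equivalent locally uniformly convex norm.

## 3. Main Results

We first name the hypotheses of [6, Proposition 3.6 and Corollary 3.9].

**Definition 3.1.** Let $\omega_0=(x_0,y_0,0)\in\operatorname{gph}F$ and $\sigma>0$. We say that $F$ satisfies $(H_\sigma)$ at $\omega_0$ if $\operatorname{gph}F$ is closed around $\omega_0$ and, for all $(x,y)$ in a neighborhood $U_0\times V_0$ of $(x_0,y_0)$:

(i) $\mathcal M(0,F_y(\cdot))$ is inner semicompact at $x$;

(ii) if $0\notin F(x,y)$, then $\alpha_{F_y}(x,z)\ge\sigma$ for all $z\in F_y(x)\cap\mathcal M(0,F_y(x))$.

We call $F$ *partially pseudo-Lipschitzian with rank* $\ell$ at $\omega_0$ if there is a neighborhood $W$ of $0$ such that

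$$F(x,y')\cap W\subset F(x,y)+\ell\|y'-y\|B_Z$$

for all $x$ near $x_0$ and all $y,y'$ near $y_0$.

For a closed-graph multifunction $\Phi\colon X\rightrightarrows Z$, a point $(\bar x,\bar z)\in\operatorname{gph}\Phi$ and numbers $r,\sigma>0$, we consider the usual Fréchet condition

$$\widehat\alpha_\Phi(x,z)\ge\sigma\quad\text{for all }(x,z)\in\operatorname{gph}\Phi\text{ with }\|x-\bar x\|<r,\ \|z-\bar z\|<\sigma r, \tag{3.1}$$

and the pointbased condition

$$\alpha_\Phi(\bar x,\bar z)\ge\sigma. \tag{3.2}$$

Our main result is the following. In (b)–(d), $Z$ ranges over all Asplund spaces and $Y$ over all Banach spaces.

**Theorem 3.2.** *For an Asplund space $X$, the following are equivalent.*

(a) *$X$ is reflexive and CLUR.*

(b) *Whenever a closed-graph multifunction $\Phi\colon X\rightrightarrows Z$ satisfies (3.1) and (3.2), one has*

$$B_{\sigma r}(\bar z)\subset\Phi(B_r(\bar x)). \tag{3.3}$$

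(c) *Whenever $F$ satisfies $(H_\sigma)$ at $\omega_0$, there are neighborhoods $U$ of $x_0$ and $V$ of $y_0$ and a number $\mu>0$ with the following property. If $x\in U$, $y\in V$ and $\operatorname{dist}(0,F(x,y))\le\mu$, then some $x'\in G(y)$ satisfies*

$$\|x'-x\|\le\sigma^{-1}\operatorname{dist}(0,F(x,y)).$$

(d) *Whenever $F$ satisfies $(H_\sigma)$ and is partially pseudo-Lipschitzian with rank $\ell$ at $\omega_0$, inclusion (1.3) holds for some neighborhoods $U$ of $x_0$ and $V$ of $y_0$.*

(e) *Whenever $f\colon X\to\mathbb R$ is Lipschitzian, $f(0)=0$ and $\alpha_f\ge1$ on $X$, there is $x\ne0$ with $f(x)\le-\|x\|$.*

The implication (a)$\Rightarrow$(b) comes from a rigidity statement for the boundary case.

**Theorem 3.3.** *Let $X$ be reflexive and CLUR, let $Z$ be Asplund, and let $\Phi\colon X\rightrightarrows Z$ have closed graph and satisfy (3.1) and (3.2). Suppose that $\|c-\bar z\|=\sigma r$ and $c\notin\Phi(\operatorname{int}B_r(\bar x))$. Then there is a curve $\gamma\colon[0,1]\to X$ with $\gamma(0)=\bar x$ and*

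$$\|\gamma(t)-\gamma(t')\|=r|t-t'|,\qquad \bar z+t(c-\bar z)\in\Phi(\gamma(t))\qquad(t,t'\in[0,1]).$$

*If $X$ is also strictly convex, then $\operatorname{gph}\Phi$ contains the segment from $(\bar x,\bar z)$ to $(\gamma(1),c)$.*

Replacing $\Phi$ by $x\mapsto(\Phi(\bar x+rx)-\bar z)/(\sigma r)$ reduces these covering statements to the case

$$\bar x=0,\qquad\bar z=0,\qquad r=\sigma=1. \tag{3.4}$$

The proofs require two auxiliary propositions. The first is a form of the known open covering theorem [7, 8, 11]. We include a proof because the exact region in which the hypothesis is used matters here.

**Proposition 3.4.** *Let $\Omega=\operatorname{gph}\Phi$ be closed, and assume (3.1) and (3.4). If $(a,b)\in\Omega$, $\|b\|<1$, $c\in B_Z$ and $\|c-b\|<\rho<1-\|a\|$, then $c\in\Phi(B_\rho(a))$.*

*Proof.* We may assume $c\ne b$. Put $\tau=\|c-b\|/\rho<1$, and take $\varepsilon>0$ with $\tau+\varepsilon<1-2\varepsilon$. The half-open segment $[b,c)$ lies in $\operatorname{int}B_Z$. We can therefore choose points $b_0=b,b_1,b_2,\dots$ that move monotonically along it, converge to $c$, and satisfy $\|b_{i+1}\|+\|b_{i+1}-b_i\|<1$.

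Starting from $a_0=a$, we construct points $(a_i,b_i)\in\Omega$ with $\tau\|a_{i+1}-a_i\|\le\|b_{i+1}-b_i\|$. Given $a_0,\dots,a_i$, Theorem 2.1 provides $(\hat x,\hat z)\in\Omega$ that satisfies

$$\|\hat z-b_{i+1}\|+\tau\|\hat x-a_i\|\le\|b_i-b_{i+1}\|$$

and minimizes $\|z-b_{i+1}\|+\tau\|x-\hat x\|+\varepsilon\|z-\hat z\|$ on $\Omega$. In particular $\|\hat x-a\|\le\rho$, $\|\hat x\|<1$ and $\|\hat z\|<1$.

If $\hat z\ne b_{i+1}$, Theorem 2.2 gives Fréchet normals $(x^*,-z^*)$ to $\Omega$, at points arbitrarily near $(\hat x,\hat z)$, with

$$\|x^*\|\le\tau+\varepsilon<1-2\varepsilon\le\|z^*\|.$$

This contradicts (3.1). Hence $\hat z=b_{i+1}$, and we take $a_{i+1}=\hat x$.

The sequence $(a_i)$ converges to some $a'\in B_\rho(a)$, and $(a',c)\in\Omega$ because $\Omega$ is closed. ∎

*Proof of Theorem 3.3.* Assume (3.4), so that $\|c\|=1$, and let $\Omega=\operatorname{gph}\Phi$. Since $c\notin\Phi(\operatorname{int}B_X)$, Proposition 3.4 implies

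$$\varphi(x,z):=\|x\|+\|z-c\|\ge1\quad\text{for all }(x,z)\in\Omega\text{ with }\|z\|<1. \tag{3.5}$$

*Step 1: approximate lifts of the segment $[0,c]$.* Let $n\ge3$ and $\rho_n=n^{-1}+n^{-3}$. As $(n-1)\rho_n<1$, repeated use of Proposition 3.4 gives points $x_{n,0}=0,x_{n,1},\dots,x_{n,n-1}$ with

$$(x_{n,i},ic/n)\in\Omega,\qquad\|x_{n,i}-x_{n,i-1}\|\le\rho_n.$$

By (3.5), $\|x_{n,i}\|\ge i/n$. For $1\le i\le n-1$, put $p_{n,i}=(n/i)x_{n,i}$. If $p^*\in S_{X^*}$ satisfies $\langle p^*,x_{n,i}\rangle=\|x_{n,i}\|$, then

$$\langle p^*,x_{n,1}\rangle\ge i/n-(i-1)\rho_n\ge n^{-1}-n^{-2}.$$

Consequently,

$$1\le\|p_{n,i}\|\le1+n^{-2},\qquad\|p_{n,1}+p_{n,i}\|\ge2-n^{-1}. \tag{3.6}$$

*Step 2: the initial directions $p_{n,1}$ have a convergent subsequence.* The point $w_n=(x_{n,1},c/n)$ satisfies $\varphi(w_n)\le1+n^{-3}$. Apply Theorem 2.1 on $\Omega\cap(X\times\frac12B_Z)$, with the norm multiplied by $n^{-1}$. By (3.5), we obtain $\hat w_n$ with $\|\hat w_n-w_n\|\le n^{-2}$ that locally minimizes $\varphi+n^{-1}\|\cdot-\hat w_n\|$ on $\Omega$.

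Theorem 2.2 with $\eta=n^{-2}$ now gives points $(x_n',z_n')$ and $w_n''\in\Omega$ within $2n^{-2}$ of $w_n$, and functionals $a_n^*\in B_{X^*}$, $b_n^*\in B_{Z^*}$, such that

$$\langle a_n^*,x_n'\rangle=\|x_n'\|,\qquad\langle b_n^*,z_n'-c\rangle=\|z_n'-c\|,$$

$$\operatorname{dist}\big(-(a_n^*,b_n^*),\widehat N(w_n'';\Omega)\big)<2/n.$$

It follows that $\langle a_n^*,p_{n,1}\rangle\ge1-4/n$ and $\langle b_n^*,c\rangle\to-1$.

Pass to a subsequence along which $(a_n^*,b_n^*)$ converges weak* to some $(a^*,b^*)$. Since $w_n''\to0$, we have $-a^*\in D^*\Phi(0,0)(b^*)$. Also $\langle b^*,c\rangle=-1$, so $\|b^*\|=1$. Condition (3.2) therefore forces $\|a^*\|=1$.

By reflexivity there is $u\in S_X$ with $\langle a^*,u\rangle=1$. Then

$$\|u+p_{n,1}\|\ge\langle a_n^*,u\rangle+\langle a_n^*,p_{n,1}\rangle\to2.$$

As $X$ is CLUR, a further subsequence satisfies $p_{n,1}\to p\in S_X$ in norm.

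*Step 3: the lifts converge.* Let $t\in(0,1)$ be rational. By (3.6), $\|p+p_{n,\lfloor nt\rfloor}\|\to2$ along our subsequence. Using the CLUR property again, we see that the points $x_{n,\lfloor nt\rfloor}$ form a relatively compact sequence. A diagonal argument gives a subsequence along which $x_{n,\lfloor nt\rfloor}$ converges to some $\gamma(t)$ for every such $t$. The limits satisfy

$$\|\gamma(t)\|=t,\qquad\|\gamma(t)-\gamma(t')\|\le|t-t'|,\qquad(\gamma(t),tc)\in\Omega.$$

Hence $\gamma$ extends continuously to $[0,1]$ with the same properties. The first two give $\|\gamma(t)-\gamma(t')\|=|t-t'|$.

If $X$ is strictly convex, the equality $\|\gamma(t)\|+\|\gamma(1)-\gamma(t)\|=\|\gamma(1)\|$ yields $\gamma(t)=t\gamma(1)$. ∎

The second proposition supplies the counterexamples.

**Proposition 3.5.** *Let $X$ be reflexive and $0<\theta\le1$. Suppose that $u,u_n\in S_X$ and $u_n^*\in S_{X^*}$ satisfy*

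$$\langle u_n^*,u_n\rangle\to1,\qquad\liminf_n\langle u_n^*,u\rangle\ge\theta,$$

*and that $(u_n)$ has no norm convergent subsequence. Then there is a Lipschitzian $f\colon X\to\mathbb R$ such that:*

(i) *$f(0)=0$, and $f(x)>-\|x\|$ for all $x\ne0$;*

(ii) *$\widehat\alpha_f\ge1$ on $X$, $\alpha_f\ge1$ on $X\setminus\{0\}$, and $\alpha_f(0)\ge\theta$.*

*Proof. Step 1: preparing the sequences.* Passing to a subsequence, we may assume that $u_n\to\bar u$ weakly and that $(u_n-\bar u)$ is basic. After every second term is discarded, the closed span of this basic sequence has infinite codimension. Thus $u$ and all the $u_n$ lie in a closed hyperplane $H$. Until Step 4 we work in $H$ and restrict the functionals to it.

By the Bishop–Phelps–Bollobás theorem, we may assume $\|u_n\|=\|u_n^*\|=\langle u_n^*,u_n\rangle=1$. The set $\{u_n\}$ is not totally bounded and $H$ is reflexive. So, for a further subsequence and some $\delta\in(0,1/2)$,

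$$\|u_n\pm u_m\|\ge4\delta\quad(n\ne m),\qquad u_n^*\to u^*\ \text{weakly}.$$

Here $\|u^*\|\ge\langle u^*,u\rangle\ge\theta$.

Put $q_n(x)=\delta^{-1}\operatorname{dist}(x,\mathbb Ru_n)$. A unit vector $x$ with $q_n(x)<1$ is at distance less than $2\delta$ from $u_n$ or $-u_n$. Hence, for each $x\in H$,

$$q_n(x)\ge\|x\|\quad\text{for all but at most one }n. \tag{3.7}$$

By Mazur's lemma, the indices can be split into consecutive finite blocks $I_0,I_1,\dots$ such that

$$\operatorname{dist}\big(u^*,\operatorname{co}\{u_n^*:n\in I_k\}\big)\le2^{-k}. \tag{3.8}$$

*Step 2: a function on $H$.* Let $\beta(s)=7\min\{s,s^2\}$ for $s\ge0$. Put $h_n=0$ for $n\in I_0$, and

$$h_n(x)=\max\{0,\ \beta(q_n(x))-\beta(2^{-k}/\delta)\}\qquad(n\in I_k,\ k\ge1).$$

Define

$$g_n(x)=4^{-k}-\langle u_n^*,x\rangle+h_n(x)\quad(n\in I_k,\ k\ge0),\qquad g=\inf_ng_n.$$

Each $g_n$ is Lipschitzian with constant $1+14/\delta$ and satisfies

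$$g_n(x)>-\|x\|,\qquad g_n(x+tu_n)=g_n(x)-t\quad(t\in\mathbb R). \tag{3.9}$$

Thus $g$ is Lipschitzian, and $g(0)=0$.

Let $s=\|x\|>0$. Take $k=0$ if $s>1/2$, and otherwise take $k\ge1$ with $2^{-k-1}<s\le2^{-k}$. Then $h_n(x)=0$ for all $n\in I_k$, so (3.8) gives

$$g(x)\le-\langle u^*,x\rangle+2^{-k}s+4^{-k}\le-\langle u^*,x\rangle+6\min\{s,s^2\}. \tag{3.10}$$

On the other hand, (3.7) gives

$$\liminf_ng_n(x)\ge-\langle u^*,x\rangle+7\min\{s,s^2\}.$$

Because the $g_n$ have a common Lipschitz constant, $g$ is the minimum of finitely many of them near each $x\ne0$. In particular, $g(x)>-\|x\|$ for $x\ne0$.

*Step 3: the subgradients of $g$.* If $\xi\in\widehat\partial g(x)$ and $g(x)=g_n(x)$, then $\xi\in\widehat\partial g_n(x)$. On $sB_H$ the function $h_n$ is Lipschitzian with constant $14s/\delta^2$. Together with (3.9), this yields

$$\langle\xi,u_n\rangle=-1,\qquad\|\xi+u_n^*\|\le14\|x\|/\delta^2. \tag{3.11}$$

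Near a point $x\ne0$ only finitely many indices are needed. Hence every $\xi\in\partial g(x)$ satisfies $\langle\xi,u_n\rangle=-1$ for some $n$, and so $\|\xi\|\ge1$.

Now consider the origin. By (3.9), $\inf_{\|x\|=t}g(x)=-t$ for all $t>0$. Every element of $\widehat\partial g(0)$ therefore has norm at least $1$. By (3.10), we also have $\widehat\partial g(0)\subset\{-u^*\}$.

Next let $0\ne x_j\to0$ and $\xi_j\in\widehat\partial g(x_j)$, and choose $n_j$ with $g(x_j)=g_{n_j}(x_j)$. Since $g_n(0)>g(0)$ for each $n$, we have $n_j\to\infty$. By (3.11), $\xi_j\to-u^*$ weakly. This proves that $\partial g(0)\subset\{-u^*\}$.

*Step 4: extension to $X$.* Fix $e\in S_X\setminus H$ and set

$$f(h+te)=g(h)+2|t|\qquad(h\in H,\ t\in\mathbb R).$$

Then $f$ is Lipschitzian and $f(h+te)\ge-\|h+te\|+|t|$. This inequality for $t\ne0$, and Step 2 for $t=0$, prove (i).

At points outside $H$, each Fréchet subgradient $x^*$ of $f$ or of $-f$ satisfies $|\langle x^*,e\rangle|=2$. This equality passes to weak* limits. At points of $H$, the function $-f$ has no Fréchet subgradients, and those of $f$ restrict to Fréchet subgradients of $g$.

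It follows that each $x^*\in\partial f(x)\cup\partial(-f)(x)$ satisfies $\|x^*\|\ge2$, unless $x\in H$ and $x^*|_H\in\partial g(x)$. Assertion (ii) now follows from Step 3 and (2.2). ∎

*Proof of Theorem 3.2.* (a)$\Rightarrow$(b). Assume (3.4). The points of $\operatorname{int}B_Z$ belong to $\Phi(B_X)$ by Proposition 3.4. A point of $S_Z$ either belongs to $\Phi(\operatorname{int}B_X)$ or, by Theorem 3.3, to $\Phi(S_X)$.

(b)$\Rightarrow$(c). Choose $R>0$ with $B_{2R}(x_0)\subset U_0$ and a neighborhood $V\subset V_0$ of $y_0$ such that

$$\operatorname{gph}F_y\cap(B_{2R}(x_0)\times2RB_Z)$$

is closed for every $y\in V$. Fix $y\in V$, and put $v(x)=\operatorname{dist}(0,F_y(x))$. Every zero of $v$ in $B_{2R}(x_0)$ belongs to $G(y)$.

Suppose that $x_k\to x$ in $B_{2R}(x_0)$ and $v(x_k)\to\lambda\le R$. Inner semicompactness and closedness give, along a subsequence,

$$z_k\in F_y(x_k),\qquad\|z_k\|=v(x_k),\qquad z_k\to z\in F_y(x). \tag{3.12}$$

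In particular $v(x)\le\lambda$. Therefore the multifunction $\Phi\colon X\rightrightarrows\mathbb R$ with

$$\operatorname{gph}\Phi=\{(x,\lambda):\ x\in B_{2R}(x_0),\ v(x)\le\lambda\le R\}$$

has closed graph. We claim that

$$\alpha_\Phi(x,v(x))\ge\sigma\quad\text{if }\|x-x_0\|<2R\text{ and }0<v(x)<R. \tag{3.13}$$

This is the marginal function estimate used in [6], and we verify it directly.

Let $x^*\in D^*\Phi(x,v(x))(\nu)$ with $|\nu|=1$. By (2.1), $\nu=1$ and $x^*$ is a weak* limit of $x_k^*\in\widehat\partial v(x_k)$, where $x_k\to x$ and $v(x_k)\to v(x)$. Take $z_k$ and $z$ as in (3.12). Then $z\in\mathcal M(0,F_y(x))$ and $z\ne0$. The point $(x_k,z_k)$ locally minimizes

$$(x',z')\mapsto\|z'\|-\langle x_k^*,x'\rangle+k^{-1}\|x'-x_k\|$$

on $\operatorname{gph}F_y$. By Theorem 2.2, there are $z_k^*\in B_{Z^*}$ with $\langle z_k^*,z\rangle\to\|z\|$ such that $(x_k^*,-z_k^*)$ is within $2/k$ of a Fréchet normal to $\operatorname{gph}F_y$ at a point tending to $(x,z)$. A weak* subsequential limit $z^*$ of $(z_k^*)$ has norm one, and $x^*\in D^*F_y(x,z)(z^*)$. Hence $\|x^*\|\ge\sigma$, which proves (3.13).

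By (2.1) and (3.13), $\widehat\alpha_\Phi(x,\lambda)\ge\sigma$ at all points of the graph with $\|x-x_0\|<2R$ and $0<\lambda<R$. Put $U=B_R(x_0)$ and $\mu=\min\{R/2,\sigma R\}$. Neither depends on $y$.

Let $\bar x\in U$ and $d=v(\bar x)\le\mu$. If $d=0$, then $\bar x\in G(y)$. Otherwise (3.1) and (3.2) hold with $\bar z=d$ and $r=d/\sigma$. By (b), $0\in\Phi(x')$ for some $x'\in B_{d/\sigma}(\bar x)$. Then $v(x')=0$, so $x'\in G(y)$.

(c)$\Rightarrow$(d). Shrink $U$ and $V$ so that the partial pseudo-Lipschitzian inclusion holds there and $\ell\|y'-y\|\le\mu$ for $y,y'\in V$. If $x\in G(y')\cap U$, then $\operatorname{dist}(0,F(x,y))\le\ell\|y'-y\|$. Now (c) gives (1.3).

(d)$\Rightarrow$(e). Take $Y=Z=\mathbb R$ and $F(x,y)=\{f(x)-y\}$. The hypotheses of (d) hold at the origin with $\sigma=\ell=1$. Apply (1.3) with $y'=0$ and $y=-t$ for a small $t>0$. We obtain $x$ with $f(x)=-t$ and $\|x\|\le t$. Clearly $x\ne0$.

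(e)$\Rightarrow$(a). If $X$ is not reflexive, a norm-one functional that does not attain its norm violates (e). Suppose that $X$ is reflexive but not CLUR. Choose $u,u_n\in S_X$ such that $\|u+u_n\|\to2$ and $(u_n)$ has no convergent subsequence. Choose $u_n^*\in S_{X^*}$ with $\langle u_n^*,u+u_n\rangle=\|u+u_n\|$. Then $\langle u_n^*,u\rangle\to1$ and $\langle u_n^*,u_n\rangle\to1$. Proposition 3.5 with $\theta=1$ gives a function that violates (e). ∎

The pointbased condition (3.2) admits no loss in the constant, even if the full bound holds at every other point.

**Corollary 3.6.** *Let $X$ be an infinite-dimensional Asplund space and $0<\theta<1$. There is a Lipschitzian $f\colon X\to\mathbb R$ with $f(0)=0$ such that*

$$\widehat\alpha_f\ge1\text{ on }X,\qquad\alpha_f\ge1\text{ on }X\setminus\{0\},\qquad\alpha_f(0)\ge\theta,$$

*but $-r\notin f(B_r(0))$ for every $r>0$. Consequently, (3.1) alone implies (3.3) for all closed-graph multifunctions on an Asplund space $X$ if and only if $\dim X<\infty$.*

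*Proof.* If $X$ is not reflexive, use James's theorem as above. Otherwise fix $u\in S_X$. Since $S_X$ is nowhere locally compact, there are $u_n\in S_X$ with $\|u_n-u\|\le1-\theta$ and with no convergent subsequence. Any $u_n^*\in S_{X^*}$ with $\langle u_n^*,u_n\rangle=1$ satisfy $\langle u_n^*,u\rangle\ge\theta$, so Proposition 3.5 applies.

If $\dim X<\infty$, then $\Phi(B_r(\bar x))$ is closed, and (3.3) follows from Proposition 3.4. ∎

Inner semicompactness is not needed for (1.3) when the coderivative bound holds at all nearby points of the graph, as in [6, Proposition 3.5(ii)].

**Corollary 3.7.** *Let $X$ be reflexive and CLUR, and let $Z$ be Asplund. Suppose that $\operatorname{gph}F$ is closed around $\omega_0$ and that $\alpha_{F_y}(x,z)\ge\sigma>0$ for all $(x,y,z)\in\operatorname{gph}F$ near $\omega_0$. Then*

$$x\in G(y)+\sigma^{-1}\|z\|B_X$$

*for all $(x,y,z)\in\operatorname{gph}F$ sufficiently near $\omega_0$. If $F$ is also partially pseudo-Lipschitzian with rank $\ell$ at $\omega_0$, then (1.3) holds for some neighborhoods $U$ and $V$.*

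*Proof.* Choose $R>0$ such that, for $y$ near $y_0$, the set $\operatorname{gph}F_y\cap(B_R(x_0)\times RB_Z)$ is closed and the bound holds on it. Let $\Phi$ have this set as its graph. For $(x,z)$ near $(x_0,0)$ with $z\ne0$, apply Theorem 3.2(b) at $(x,z)$ with $r=\|z\|/\sigma$. The case $z=0$ is trivial.

For the last assertion, let $x\in G(y')$ be near $x_0$, with $y,y'$ near $y_0$. The partial pseudo-Lipschitzian inclusion provides $z\in F(x,y)$ with $\|z\|\le\ell\|y'-y\|$, and the first assertion applies. ∎

For differentiable mappings we obtain an endpoint version of the covering theorem of Graves [5].

**Corollary 3.8.** *Let $X$ be reflexive and CLUR, and let $Z$ be Asplund. Let $g\colon B_r(\bar x)\to Z$ be continuous, Fréchet differentiable on the open ball, and strictly differentiable at $\bar x$. Suppose that, for some $\sigma>0$,*

$$\|\nabla g(x)^*z^*\|\ge\sigma\|z^*\|\qquad(\|x-\bar x\|<r,\ z^*\in Z^*).$$

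*Then the equation $g(x)=c$ has a solution in $B_r(\bar x)$ whenever $\|c-g(\bar x)\|\le\sigma r$. If $X$ is strictly convex and no solution lies in the open ball, then $g$ is affine on a radius that ends at a solution.*

*Proof.* Let $\Phi(x)=\{g(x)\}$ on $B_r(\bar x)$ and $\Phi(x)=\emptyset$ elsewhere. Its graph is closed. Its Fréchet coderivative on the open ball and its normal coderivative at $\bar x$ are the adjoints of the derivatives [11, Theorem 1.38]. Apply Theorems 3.2 and 3.3, noting that by Proposition 3.4 the last case can occur only when $\|c-g(\bar x)\|=\sigma r$. ∎

**Corollary 3.9.** *An Asplund space satisfies statements (b)–(e) of Theorem 3.2 under some equivalent norm if and only if it is reflexive. It satisfies them under every equivalent norm if and only if it is finite-dimensional.*

*Proof.* The first assertion follows from Theorem 3.2 and Troyanski's theorem. Every finite-dimensional space is reflexive and CLUR. If $\dim X=\infty$, write $X=\mathbb Re\oplus H$ with $H$ a closed hyperplane, and give $te+h$ the equivalent norm $|t|+\|h\|$. In this norm, $e+h$ has norm $2$ for every $h\in S_H$. Since $S_H$ is not compact, the norm is not CLUR. ∎

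**Remark 3.10.** By the Lau–Konjagin theorem (see [1]), every nonempty closed subset of $X$ has nearest points to a dense set of points exactly when $X$ is reflexive and has the Kadec–Klee property. That class is strictly larger than the one in Theorem 3.2, since it contains $\mathbb R\times\ell_2$ with the sum norm. The counterexamples in Proposition 3.5 are nonsmooth, and we have not determined whether the CLUR assumption can be weakened for continuously differentiable mappings.
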